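\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tn}{\tilde\nabla}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the $\cO(d/\epsilon^2)$ Bound for\\ Zeroth-Order Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aghasi, Kwon and Ghadimi showed that a penalty method finds an $\epsilon$-stationary point of a stochastic bilevel problem in $d$ variables from $\cO(d/\epsilon^2)$ noisy function values. We give a short, self-contained proof of their theorem, for the same algorithm and the same parameters. After a linear change of variables, the whole inner loop obeys the textbook recursion of strongly convex stochastic gradient descent, and its target is determined by the original problem, with no penalty or smoothing. The penalty and the Gaussian smoothing then act only as small displacements of an evaluation point, and one Lipschitz estimate controls both. The proof uses no surrogate objective, no fourth moments and no bound on the iterates. It also allows the smoothing radii to be chosen independently of the penalty parameter.
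\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the stochastic bilevel programming (BLP) problem
\begin{equation}\label{eq:blp}
\begin{aligned}
&\min_{x\in X}\ \big\{\psi(x):=f(x,y^*(x))\big\}, && f(x,y)=\EE_\xi[F(x,y,\xi)],\\
&\text{where}\ \ y^*(x)=\argmin_{y\in\R^m} g(x,y), && g(x,y)=\EE_\zeta[G(x,y,\zeta)].
\end{aligned}
\end{equation}
Here $X\subseteq\R^n$ is closed and convex, $g(x,\cdot)$ is strongly convex, and $\psi$ may be nonconvex. An algorithm sees only values of $F$ and $G$, and it may evaluate one sample at several points. The goal is an $\epsilon$-stationary point, that is, a random $\bar x$ with $\EE\|\nabla\psi(\bar x)\|^2\le\epsilon$. This criterion presumes $X=\R^n$, which we assume in the main text. Section~\ref{sm:variants} of the Supplement covers general $X$.

Problems of this form arise in hyperparameter tuning and meta-learning \cite{franceschi}, and the zeroth-order model applies when the two levels are black boxes. Their difficulty is visible in the hypergradient formula \cite{GW}. Writing $p^*=(x,y^*(x))$, it reads
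\begin{equation}\label{eq:hyper}
\nabla\psi(x)=\nabla_xf(p^*)+\nabla^2_{xy}g(p^*)\,w^*(x),\qquad
w^*(x):=-[\nabla^2_{yy}g(p^*)]^{-1}\nabla_yf(p^*).
\end{equation}
A method must therefore recover from function values both the lower-level solution $y^*(x)$ and the \emph{adjoint vector} $w^*(x)$, which depends on second derivatives.

\paragraph{Previous Analyses and the Contributions of this Work}
The first fully zeroth-order stochastic method for \eqref{eq:blp} estimates Hessians explicitly \cite{AG}. Aghasi, Kwon and Ghadimi \cite{AKG} avoid Hessians by using the penalty method of \cite{KKWN}. Their main result, \cite[Theorem~3]{AKG}, gives the sample complexity $\cO((n+m)/\epsilon^2)$. Their algorithm runs two stochastic gradient sequences with shared samples, $z$ on $g$ and $y$ on $g+f/\lambda$. The proof, in Lemmas 3--11 and 14--16 there, passes from $\psi$ to a penalty surrogate and then to a smoothed surrogate. It controls the inner loop by a four-term potential, and it needs a further recursion for $\|y-z\|^4$. It builds on Kwon, Kwon and Lyu \cite{KKL}, who track $y-z$ in the first-order setting and keep it small by a projection.

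A second line of work tracks $w^*(x)$ directly \cite{AM,DAVM} and replaces Hessian-vector products by finite differences. The first-order methods of \cite{YXJ,PY,YWL} project the adjoint iterate onto a ball to control the finite-difference error. With function values only, Rando and Vaiter \cite{RV} reach $\cO((n+m)/\epsilon^2)$ by a different, single-loop algorithm. It divides the difference step by the norm of the adjoint iterate, and it takes the Gaussian radius much smaller than the difference radius.

We prove the theorem of \cite{AKG} without any of these devices. Three observations make this possible.
\begin{itemize}
\item In the variables $z$ and $w=\lambda(y-z)$, the updates of $w$ and $x$ use ordinary two-point gradient estimates of one function $\Phi_w$. A single standard estimate thus gives every mean and variance we need.
\item We compare $(z,w)$ directly with $(y^*(x),w^*(x))$, and we bound the finite-difference error only at the bounded vector $w^*(x)$. Passing from $w^*(x)$ to the iterate $w$ costs an error linear in $w-w^*(x)$. A Taylor expansion at the iterate costs $\|w\|^2/\lambda$, and this is the term that calls for fourth moments or projections.
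\item The update of $z$ does not involve $w$. Once $z$ is scaled by a constant, the pair satisfies a single monotonicity inequality, so the inner loop needs one recursion.
\end{itemize}

Several ingredients are borrowed. The monotonicity comparison of $y$ with a shifted copy of $z$ appears in the proof of \cite[Lemma~10]{AKG}, where the shift comes from the smoothed penalty problem. We shift by $w^*(x)/\lambda$ instead and use the comparison in the outer loop as well. The link between penalties, finite differences and adjoint equations is known \cite{SB,CLCZ}. The averaged-Hessian formula in \eqref{eq:gradPhi}, and the mean-square smoothness it gives, are used for bounded $w$ in \cite{YWL}. The last step is the usual warm-start argument \cite{AM,DAVM}, with the descent inequality in the form of \cite{PAGE}. All of these steps are proved below.

The rest of this section gives the assumptions and one fact about Gaussian estimators. Section~\ref{sec:main} contains the algorithm and its analysis. The Supplement proves two standard lemmas and matches our statement with that of \cite{AKG}.

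\subsection{Main Assumptions}
We use one constant $L$ for all smoothness and noise bounds. A random map $A$ is called \emph{$M$-Lipschitz in mean square} if $\EE\|A(p)-A(p')\|^2\le M^2\|p-p'\|^2$ for all $p,p'$.

\begin{assumption}\label{as:1}
The maps $f$, $\nabla f$, $\nabla g$ and $\nabla^2g$ are $L$-Lipschitz on $\R^{n+m}$. For each $x\in X$, the function $g(x,\cdot)$ is $\lambda_g$-strongly convex. Also, $\psi^*:=\inf_X\psi>-\infty$.
\end{assumption}

\begin{assumption}\label{as:2}
Almost surely, $F(\cdot,\xi)$ is $C^1$ and $G(\cdot,\zeta)$ is $C^2$. The maps $\nabla F$, $\nabla G$ and $\nabla^2G$ are $L$-Lipschitz in mean square. For all $p\in\R^{n+m}$ and $x\in X$,
\[
\EE\|\nabla F(p,\xi)\|^2\le L^2,\qquad \EE\|\nabla_yG(x,y^*(x),\zeta)\|^2\le L^2.
\]
\end{assumption}

Finiteness of $\psi^*$ is implicit in the theorem of \cite{AKG}, and the other conditions follow from Assumptions~1 and~2 there. In particular, the last inequality is the variance bound on $\nabla_yG$ at a point where $\nabla_yg=0$. We do not use their Assumption~3 (bounded $y^*$), their Assumption~4 (fourth moments), or convexity of the samples $G$.

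\subsection{Review of Zeroth-order Approximations}
Let $u\sim\mathcal N(0,I_n)$ and $v\sim\mathcal N(0,I_m)$, and fix radii $\eta,\mu>0$. The two-point estimators of a random function $Q$ are
\[
\tn_xQ(x,y)=\frac{Q(x+\eta u,y)-Q(x,y)}{\eta}\,u,\qquad
\tn_yQ(x,y)=\frac{Q(x,y+\mu v)-Q(x,y)}{\mu}\,v,
\]
where both values use the same sample of $Q$. We apply the following estimate, essentially due to Nesterov and Spokoiny \cite{NS}, to one block of variables at a time.

\begin{lemma}\label{lem:zo}
Let $Q$ be a random $C^1$ function on $\R^d$ whose mean $q$ has a Lipschitz gradient. Suppose that $\nabla Q$ is $M$-Lipschitz in mean square and that $\EE\|\nabla Q(a)\|^2\le M^2$ at a given point $a$. Let $v\sim\mathcal N(0,I_d)$ be independent of $Q$, and let $0<\nu\le1/d$. Then $D=\nu^{-1}[Q(a+\nu v)-Q(a)]\,v$ satisfies
\[
\EE D=\EE\,\nabla q(a+\nu v),\qquad \EE\|D\|^2\le14\,dM^2.
\]
\end{lemma}
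\begin{proof}
The computation is in Section~\ref{sm:zo} of the Supplement.
\end{proof}

\subsection{Notation and Definitions}
Vectors carry the Euclidean norm and matrices the operator norm. For $w\in\R^m$ we write $\hat w=(0,w)\in\R^{n+m}$. The symbol $\nabla_y$ always denotes the gradient in the second block, and $\Pi_X$ is the projection onto $X$. We usually suppress $\xi$ and $\zeta$. Put $\kappa=L/\lambda_g\ge1$, and let $L_\psi>0$ be a Lipschitz constant of $\nabla\psi$ (see Lemma~\ref{lem:reg}). The letters $C$ and $c$ denote positive constants that depend only on $L$, $\lambda_g$ and $L_\psi$. The value of $C$ may change from line to line.

\section{Penalty-based Zeroth-order Bilevel Algorithm}\label{sec:main}
Algorithm~\ref{alg} is Algorithm~3 of \cite{AKG} with constant parameters, as in their theorem.\footnote{The pseudocode in \cite{AKG} prints the two $G$ terms of \eqref{eq:h} in the opposite order. We use the sign in their derivation and their Lemma~6. Their pseudocode queries $F$ at $z$, as we do, while their analysis queries it at $y$. Section~\ref{sm:variants} covers that choice too.}

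\begin{algorithm}[ht]
\caption{The zeroth-order penalty method of \cite{AKG}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $x_0\in X$; $y_0,z_0\in\R^m$; reals $\alpha,\beta,\lambda,\eta,\mu>0$; integers $N,t,s\ge1$.
\STATE Set $(y,z)=(y_0,z_0)$.
\FOR{$k=0,\dots,N-1$}
\STATE Repeat $t$ times: draw one fresh triple $(v,\xi,\zeta)$ and update simultaneously
\[
z\leftarrow z-\beta\,\tn_yG(x_k,z),\qquad
y\leftarrow y-\beta\big[\lambda^{-1}\tn_yF(x_k,z)+\tn_yG(x_k,y)\big].
\]
\STATE Let $h_k$ be the average, over $s$ fresh independent triples $(u,\xi,\zeta)$, of
\begin{equation}\label{eq:h}
\tn_xF(x_k,z)+\lambda\big[\tn_xG(x_k,y)-\tn_xG(x_k,z)\big].
\end{equation}
\STATE Set $x_{k+1}=\Pi_X(x_k-\alpha h_k)$.
\ENDFOR
\STATE \textbf{Output:} $x_R$, with $R$ drawn independently and uniformly from $\{0,\dots,N-1\}$.
\end{algorithmic}
\end{algorithm}

We first recall the standard regularity of the problem \cite{GW}.

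\begin{lemma}\label{lem:reg}
Under Assumption~\ref{as:1}, the maps $y^*$, $w^*$ and $\nabla\psi$ are Lipschitz on $X$, with constants depending only on $L$ and $\lambda_g$. Moreover, $w^*=w^*(x)$ and $p^*=(x,y^*(x))$ satisfy $\|w^*\|\le\kappa$ and
\begin{equation}\label{eq:adjoint}
\nabla f(p^*)+\nabla^2g(p^*)\,\hat w^*=(\nabla\psi(x),0).
\end{equation}
\end{lemma}
\begin{proof}
This is implicit differentiation; details are in Section~\ref{sm:reg} of the Supplement.
\end{proof}

Now we change variables. For $w\in\R^m$, define a random function of $p\in\R^{n+m}$ and its mean by
\[
\Phi_w(p)=F(p)+\lambda\big[G(p+\hat w/\lambda)-G(p)\big],\qquad \phi_w=\EE\,\Phi_w.
\]
Put $w=\lambda(y-z)$. Since the samples are shared, one inner step at $x$ is exactly
\begin{equation}\label{eq:zw}
z\leftarrow z-\beta\,\tn_yG(x,z),\qquad w\leftarrow w-\beta\,\tn_y\Phi_w(x,z),
\end{equation}
and the vector \eqref{eq:h} is exactly $\tn_x\Phi_w(x,z)$. The subscript $w$ is held fixed in all derivatives and differences. The gradient of $\Phi_w$ has two expressions,
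\begin{equation}\label{eq:gradPhi}
\nabla\Phi_w(p)=\nabla F(p)+\lambda\big[\nabla G(p+\hat w/\lambda)-\nabla G(p)\big]
=\nabla F(p)+\int_0^1\nabla^2G(p+\tau\hat w/\lambda)\,\hat w\,d\tau,
\end{equation}
and the same formulas hold for $\nabla\phi_w$ with $f,g$ in place of $F,G$. They yield everything we need to know about the penalty.

\begin{lemma}\label{lem:key}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and put $K=2L\kappa^2$. Fix $x\in X$, with $p^*$ and $w^*$ as in Lemma~\ref{lem:reg}. For all $\lambda>0$, $p\in\R^{n+m}$ and $z\in\R^m$:
\begin{itemize}
\item[(a)] $\|\nabla\phi_{w^*}(p)-(\nabla\psi(x),0)\|\le K(\|p-p^*\|+1/\lambda)$.
\item[(b)] The map $w\mapsto\nabla\phi_w(p)$ is $L$-Lipschitz, and $w\mapsto\nabla_y\phi_w(x,z)$ is $\lambda_g$-strongly monotone.
\item[(c)] For each $w$, with $M=L(1+\|w\|)$, we have $\EE\|\nabla\Phi_w(p)\|^2\le M^2$, and $\nabla\Phi_w$ is $M$-Lipschitz in mean square.
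\end{itemize}
\end{lemma}
\begin{proof}
(a) Subtract \eqref{eq:adjoint} from the integral expression for $\nabla\phi_{w^*}(p)$. As $\|w^*\|\le\kappa$, the difference has norm at most $L\|p-p^*\|+L\kappa(\|p-p^*\|+\kappa/\lambda)$.

(b) In the first expression, only $\lambda\nabla g(p+\hat w/\lambda)$ depends on $w$. The factors $\lambda$ and $1/\lambda$ cancel, so this term inherits the Lipschitz constant of $\nabla g$ and the strong monotonicity of $\nabla_yg(x,\cdot)$.

(c) Use Assumption~\ref{as:2} and Minkowski's inequality. The first expression in \eqref{eq:gradPhi} gives the moment bound, and the second gives the Lipschitz bound.
\end{proof}

We measure the error of a state $(x,y,z)$ by one vector $\theta$, and the bias of the method by one number $\delta$:
\begin{equation}\label{eq:theta}
\theta=\big(\gamma\,(z-y^*(x)),\ w-w^*(x)\big),\quad \gamma=\frac{K}{\lambda_g}\ge1,
\qquad \delta=\eta\sqrt n+\mu\sqrt m+\frac1\lambda.
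\end{equation}
Note that $\|z-y^*(x)\|\le\|\theta\|$ and $\|w\|\le\kappa+\|\theta\|$. In the next two lemmas, Assumptions~\ref{as:1} and~\ref{as:2} are in force and expectations are conditional on the given state.

\subsection{Outer Loop Analysis}
The error of the hypergradient estimate is linear in $\theta$.

\begin{lemma}\label{lem:outer}
Let $\eta\le1/n$ and $s\ge n$. The average $h$ computed at a state $(x,y,z)$ with error $\theta$ satisfies
\[
\EE\|h-\nabla\psi(x)\|^2\le C\big(\|\theta\|^2+\delta^2+n/s\big).
\]
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:zo} and~\ref{lem:key}(c), $\EE h=\EE\,\nabla_x\phi_w(x+\eta u,z)$ and
\[
\EE\|h-\EE h\|^2\le14L^2(1+\|w\|)^2\,n/s\le C(\|\theta\|^2+n/s).
\]
In the mean, replace $w$ by $w^*$ using Lemma~\ref{lem:key}(b), and then apply Lemma~\ref{lem:key}(a). Since $\EE\|u\|\le\sqrt n$,
\[
\|\EE h-\nabla\psi(x)\|\le L\|w-w^*\|+K\big(\|z-y^*(x)\|+\eta\sqrt n+1/\lambda\big)\le C(\|\theta\|+\delta).\qedhere
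\]
\end{proof}

\subsection{Inner Loop Analysis}
The inner loop contracts $\theta$ as stochastic gradient descent would.

\begin{lemma}\label{lem:inner}
Let $\mu\le1/m$ and $\beta m\le c$, with $c$ small enough. If $t$ inner steps at a fixed $x$ take the error from $\theta$ to $\bar\theta$, then
\[
\EE\|\bar\theta\|^2\le e^{-\lambda_g\beta t/2}\|\theta\|^2+C(\beta m+\delta^2).
\]
\end{lemma}
\begin{proof}
Write $a=z-y^*(x)$ and $b=w-w^*(x)$, so that $\theta=(\gamma a,b)$. By \eqref{eq:zw}, one step replaces $\theta$ by $\theta-\beta D$, where $D=(\gamma\tn_yG(x,z),\tn_y\Phi_w(x,z))$. Lemma~\ref{lem:zo} applies to $G(x,\cdot)$ with $M=L(1+\|a\|)$ and to $\Phi_w(x,\cdot)$ with $M=L(1+\|w\|)$. Hence
\begin{equation}\label{eq:D}
\EE D=\EE\big(\gamma\nabla_yg(x,z+\mu v),\ \nabla_y\phi_w(x,z+\mu v)\big),\qquad
\EE\|D\|^2\le Cm(1+\|\theta\|^2).
\end{equation}
For every $v$ we have
\begin{align*}
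\ip{\nabla_yg(x,z+\mu v)}{a}&\ge\lambda_g\|a\|^2-L\mu\|v\|\,\|a\|,\\
\ip{\nabla_y\phi_w(x,z+\mu v)}{b}&\ge\lambda_g\|b\|^2-K\big(\|a\|+\mu\|v\|+1/\lambda\big)\|b\|.
\end{align*}
The first line follows from strong convexity and smoothness of $g$. For the second, add and subtract $\nabla_y\phi_{w^*}(x,z+\mu v)$ and use parts (b) and (a) of Lemma~\ref{lem:key}. Multiply the first line by $\gamma^2$, add the second, and average over $v$. The choice of $\gamma$ gives $K\|a\|\|b\|=\lambda_g\|\gamma a\|\|b\|\le\frac{\lambda_g}{2}\|\theta\|^2$, so
\begin{equation}\label{eq:mono}
\ip{\EE D}{\theta}\ge\frac{\lambda_g}{2}\|\theta\|^2-C\delta\|\theta\|.
\end{equation}
Expanding the square and using \eqref{eq:D} and \eqref{eq:mono}, we obtain
\begin{align*}
\EE\|\theta-\beta D\|^2&\le(1-\lambda_g\beta)\|\theta\|^2+C\beta\delta\|\theta\|+C\beta^2m(1+\|\theta\|^2)\\
&\le(1-\lambda_g\beta/2)\|\theta\|^2+C\beta(\beta m+\delta^2).
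\end{align*}
The last step uses Young's inequality on the middle term, and takes $c$ so small that $C\beta m\le\lambda_g/4$ and $\lambda_g\beta\le1$. Iterating $t$ times and summing the geometric series proves the lemma.
\end{proof}

\subsection{Convergence Analysis}
It remains to account for the motion of the targets $y^*(x_k)$ and $w^*(x_k)$. Let $\theta_k$ and $\bar\theta_k$ be the errors \eqref{eq:theta} at $x_k$ before and after the $k$-th inner loop.

\begin{theorem}[Convergence of Algorithm~\ref{alg}]\label{thm:main}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold with $X=\R^n$. There are $c,C>0$, depending only on $L$, $\lambda_g$ and $L_\psi$, such that whenever
\begin{equation}\label{eq:params}
\alpha\le\frac1{2L_\psi},\qquad \beta\le\frac cm,\qquad t\ge\frac1{c\beta},\qquad s\ge n,\qquad \eta\le\frac1n,\qquad \mu\le\frac1m,
\end{equation}
we have, for every $\lambda>0$, every $N\ge1$ and every starting point,
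\begin{equation}\label{eq:main}
\EE\|\nabla\psi(x_R)\|^2\le\frac{2\mathbb V_0}{\alpha N}+C\Big(\beta m+\frac ns+\frac1{\lambda^2}+\eta^2n+\mu^2m\Big),
\end{equation}
where $\mathbb V_0=\psi(x_0)-\psi^*+C\alpha\|\theta_0\|^2$.
\end{theorem}
\begin{proof}
Write $\nabla_k=\nabla\psi(x_k)$. Smoothness of $\psi$ and $\alpha L_\psi\le1/2$ give
\begin{equation}\label{eq:descent}
\frac2\alpha\big[\psi(x_{k+1})-\psi(x_k)\big]\le-2\ip{\nabla_k}{h_k}+\frac12\|h_k\|^2
=-\|\nabla_k\|^2-\frac12\|h_k\|^2+\|h_k-\nabla_k\|^2.
\end{equation}
The outer step leaves $(z,w)$ unchanged and moves $x$ by at most $\|h_k\|/(2L_\psi)$. Since $y^*$ and $w^*$ are Lipschitz, $\|\theta_{k+1}\|\le\|\bar\theta_k\|+B\|h_k\|$ for some $B\ge1$ depending only on $L,\lambda_g,L_\psi$. With $\rho=1/(4B^2)$, this yields
\begin{equation}\label{eq:drift}
\rho\|\theta_{k+1}\|^2\le\frac12\|\bar\theta_k\|^2+\frac12\|h_k\|^2.
\end{equation}
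Let $V_k=\frac2\alpha[\psi(x_k)-\psi^*]+\rho\|\theta_k\|^2\ge0$. When we add \eqref{eq:descent} and \eqref{eq:drift}, the terms $\|h_k\|^2$ cancel. Lemma~\ref{lem:outer} and then Lemma~\ref{lem:inner} give
\begin{align*}
\EE V_{k+1}+\EE\|\nabla_k\|^2&\le\EE V_k-\rho\,\EE\|\theta_k\|^2+C\,\EE\|\bar\theta_k\|^2+C(\delta^2+n/s)\\
&\le\EE V_k-\big(\rho-Ce^{-\lambda_g\beta t/2}\big)\EE\|\theta_k\|^2+C(\beta m+\delta^2+n/s).
\end{align*}
By induction on $k$, all these expectations are finite. As $\beta t\ge1/c$, we have $Ce^{-\lambda_g\beta t/2}\le\rho$ when $c$ is small enough. Summing over $k<N$ and dividing by $N$ proves \eqref{eq:main}.
\end{proof}

We now specialize to the parameters of \cite[Theorem~3]{AKG}.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, let $\epsilon>0$ be small enough and choose
\begin{gather*}
\alpha=\frac1{5L_\psi},\qquad \beta=\Theta(\epsilon/m),\qquad t=\Theta(m/\epsilon)\ \text{ with }\ \beta t\ge1/c,\qquad s=\Theta(n/\epsilon),\\
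\lambda^2=\Omega(1/\epsilon),\qquad \eta^2=\cO(\epsilon/n^3),\qquad \mu^2=\cO(\epsilon/m^3).
\end{gather*}
Then, for all $N\ge1$,
\begin{equation}\label{eq:cor}
\EE\|\nabla\psi(x_R)\|^2\le\frac{2\mathbb V_0}{\alpha N}+\cO\Big(\beta m+\frac{\alpha n}{s}+\frac1{\lambda^2}\Big).
\end{equation}
In particular, started from $y_0=z_0$, Algorithm~\ref{alg} finds an $\epsilon$-stationary point with $\cO((n+m)/\epsilon^2)$ evaluations of $F$ and $G$.
\end{corollary}
\begin{proof}
Conditions \eqref{eq:params} hold for small $\epsilon$. Since $\alpha$ is a constant and $n/s=\Theta(\epsilon)$, the terms $n/s$, $\eta^2n$ and $\mu^2m$ are all $\cO(\alpha n/s)$, which gives \eqref{eq:cor}. If $y_0=z_0$, then $\|\theta_0\|^2\le\gamma^2\|z_0-y^*(x_0)\|^2+\kappa^2$ for every $\lambda$. So $N=\lceil1/\epsilon\rceil$ makes the bound $\cO(\epsilon)$, at a cost of $6N(t+s)=\cO((n+m)/\epsilon^2)$ evaluations. Rescaling $\epsilon$ by a constant finishes the proof.
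\end{proof}

This is the bound of \cite[Theorem~3]{AKG}, without their additional requirement $\eta^2=\cO(\lambda^{-2}n^{-3})$. Section~\ref{sm:init} of the Supplement shows that $\mathbb V_0$ may be replaced by their initial potential. It also explains the factor $2$, which arises in their proof as well but is missing from their statement.

\section{Conclusion}
In the variables $z$ and $\lambda(y-z)$, the zeroth-order penalty method tracks the lower-level solution and the adjoint vector of the original problem. Measuring the error against these two targets reduces its analysis to one bias estimate, one contraction and one telescoping sum. This recovers the $\cO((n+m)/\epsilon^2)$ guarantee of \cite{AKG} from second-moment assumptions alone.

\section*{Appendix (Supplement)}
\appendix

\section{General Auxiliary Results}
\subsection{Proof of Lemma~\ref{lem:zo}}\label{sm:zo}
\begin{proof}
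Write $D=(\ip{\nabla Q(a)}{v}+r)\,v$, where $r=\int_0^1\ip{\nabla Q(a+\tau\nu v)-\nabla Q(a)}{v}\,d\tau$. Minkowski's inequality gives $\EE[r^2\mid v]\le\nu^2M^2\|v\|^4/4$. For a fixed vector $b$, we have the Gaussian moments
\[
\EE\big[\ip{b}{v}^2\|v\|^2\big]=(d+2)\|b\|^2\le3d\|b\|^2,\qquad \EE\|v\|^6=d(d+2)(d+4)\le15d^3.
\]
Therefore
\begin{equation}\label{eq:zo}
\EE\|D\|^2\le6d\,\EE\|\nabla Q(a)\|^2+8d\,(\nu dM)^2\le14\,dM^2.
\end{equation}
In particular, $D$ is integrable. Averaging first over $Q$ gives $\EE D=\nu^{-1}\EE[q(a+\nu v)\,v]$, which equals $\EE\nabla q(a+\nu v)$ by Gaussian integration by parts.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reg}}\label{sm:reg}
\begin{proof}
Since $\nabla^2g$ is Lipschitz, $g(x,\cdot)$ is strongly convex for all $x$ in a neighborhood of $X$. The implicit function theorem, applied to $\nabla_yg(x,y^*(x))=0$, shows that $y^*$ has Jacobian $-[\nabla^2_{yy}g(p^*)]^{-1}\nabla^2_{yx}g(p^*)$. On $X$ its norm is at most $\kappa$, so $y^*$ is $\kappa$-Lipschitz there. The chain rule gives \eqref{eq:hyper}, whose two equations are the two blocks of \eqref{eq:adjoint}. Also, $\|w^*\|\le L/\lambda_g=\kappa$.

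The quantities $\nabla f(p^*)$, $\nabla^2g(p^*)$ and $[\nabla^2_{yy}g(p^*)]^{-1}$ are bounded Lipschitz functions of $x\in X$. For the inverse, this follows from $A_1^{-1}-A_2^{-1}=A_1^{-1}(A_2-A_1)A_2^{-1}$. Sums and products of bounded Lipschitz functions are Lipschitz, so $w^*$ and $\nabla\psi$ are Lipschitz by \eqref{eq:hyper}.
\end{proof}

\section{Section~\ref{sec:main} Auxiliary Results}
The proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor} do not use this section.

\subsection{The Initial Potential}\label{sm:init}
Let $\lambda\ge4\kappa$, as holds in Corollary~\ref{cor} for small $\epsilon$. Let $y_\mu$ and $z_\mu$ minimize $\EE[(g+f/\lambda)(x_0,\cdot+\mu v)]$ and $\EE[g(x_0,\cdot+\mu v)]$, respectively. The potential $\mathbb V^U_0$ of \cite{AKG} is, up to further nonnegative terms,
\[
\psi(x_0)-\psi^*+\cO(\alpha)\,W,\qquad W=\lambda^2\|(y_0-z_0)-(y_\mu-z_\mu)\|^2+\|z_0-z_\mu\|^2.
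\]
Let $\theta_\mu$ be the error of the state $(x_0,y_\mu,z_\mu)$. At this state, \eqref{eq:D} and the two optimality conditions give
\[
\EE D=\big(0,\ \EE[\nabla_yf(x_0,z_\mu+\mu v)-\nabla_yf(x_0,y_\mu+\mu v)]\big).
\]
Thus $\|\EE D\|\le L\|y_\mu-z_\mu\|\le L(\kappa+\|\theta_\mu\|)/\lambda\le C\delta+\frac{\lambda_g}{4}\|\theta_\mu\|$, and \eqref{eq:mono} forces $\|\theta_\mu\|\le C\delta$. Since $\|\theta_0-\theta_\mu\|^2\le\gamma^2W$, we get $\|\theta_0\|^2\le C(W+\delta^2)$. Hence \eqref{eq:cor} holds with $\mathbb V_0^U$ in place of $\mathbb V_0$.

The first term of the bound is printed in \cite{AKG} as $\mathbb V_0^U/(\alpha N)$, although the descent step there gains only $\frac\alpha2\|\nabla\psi(x_k)\|^2$. Some factor larger than $1$ is necessary. Take $n=m=1$, no noise, $g=y^2/2$, and let $f$ equal $x^2/2$ for $|x|\le1$ and $|x|-1/2$ otherwise. Start from $x_0=1/2$ and $y_0=z_0=0$. Then $\alpha=1/5$ and $\mathbb V_0^U/\alpha=2.5\,x_0^2$. As $\epsilon\to0$ with $N$ fixed, $N\,\EE\|\nabla\psi(x_R)\|^2$ tends to $x_0^2(1-0.64^N)/0.36$, which is larger once $N\ge6$.

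\subsection{Two Variants}\label{sm:variants}
\paragraph{Querying $F$ at $y$.}
This replaces $F(p)$ by $F(p+\hat w/\lambda)$ in $\Phi_w$. Lemma~\ref{lem:key}(c) is unaffected. If $\lambda\ge4\kappa$, then $\nabla\phi_w$ changes at every point by at most $L\|w\|/\lambda\le C\delta+\frac{\lambda_g}{4}\|\theta\|$. So Lemma~\ref{lem:outer} still holds, and \eqref{eq:mono} holds with $\lambda_g/4$ in place of $\lambda_g/2$. Lemma~\ref{lem:inner} follows with half the rate, and Theorem~\ref{thm:main} follows for $\lambda\ge4\kappa$ with different $c$ and $C$.

\paragraph{General $X$.}
Theorem~\ref{thm:main} holds for any closed convex $X$ if $\nabla\psi(x_R)$ is replaced by the gradient mapping $\mathcal G_R$, where $\mathcal G_k=\alpha^{-1}[x_k-\Pi_X(x_k-\alpha\nabla_k)]$. Indeed, put $P_k=\alpha^{-1}(x_k-x_{k+1})$. The optimality conditions of the two projections give $\ip{\nabla_k-\mathcal G_k}{\mathcal G_k}\ge0$ and $\ip{h_k-P_k}{P_k-\mathcal G_k}\ge0$. Therefore
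\begin{align*}
2\ip{\nabla_k}{P_k}&=2\ip{\nabla_k}{\mathcal G_k}+2\ip{h_k}{P_k-\mathcal G_k}+2\ip{\nabla_k-h_k}{P_k-\mathcal G_k}\\
&\ge2\|\mathcal G_k\|^2+2\ip{P_k}{P_k-\mathcal G_k}-\|h_k-\nabla_k\|^2-\|P_k-\mathcal G_k\|^2\\
&=\|\mathcal G_k\|^2+\|P_k\|^2-\|h_k-\nabla_k\|^2.
\end{align*}
So the left side of \eqref{eq:descent} is at most $-\|\mathcal G_k\|^2-\frac12\|P_k\|^2+\|h_k-\nabla_k\|^2$. Inequality \eqref{eq:drift} holds with $P_k$ in place of $h_k$, and the rest of the proof is unchanged.

\end{document}
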